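\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ORB}{\textsf{ORBIT}}
\newcommand{\INT}{\textsf{INTERPOL}}
\DeclareMathOperator{\pr}{par}
\DeclareMathOperator{\polylog}{polylog}
\title{ORBIT: Interactively Verifiable Polynomial Evaluation in Polylogarithmic Time and Sublinear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A user preprocesses a polynomial with $k$ coefficients in $\F_q$ and then asks an untrusted, computationally unbounded server for its values. The \INT{} algorithm of Sahraei and Avestimehr verifies each value in $O(\sqrt k)$ operations, with error probability $q^{-c}$ for a constant $c$. We present \ORB, an interactive algorithm which, for every $L$ between $\lambda\polylog k$ and $\sqrt k$, verifies each value in $O(L)$ operations with a reusable key of $O(k/L)$ symbols and error probability at most $\max\{q^{-c},2^{-\lambda}\}$. The server and the initialization take $O(k)$ operations, and each evaluation takes $O(\log^3k)$ rounds. In particular, for $q\le 2^{\polylog k}$, the error $q^{-c}$ is achieved in polylogarithmic time with a sublinear key. The earlier reusable and unconditional methods with polylogarithmic time use tables of size $k^{1+\Omega(1)}$. We also prove that for $k\le q$ and error $q^{-c}$, the product of time and key length is optimal up to a constant factor among perfectly correct algorithms whose user sees the polynomial only through a fixed key. The main tool is a sumcheck protocol with a polylogarithmic verifier for a linear code of rate $1-o(1)$.
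\end{abstract}

\section{Introduction}
A user who hands a computation to a remote server gains nothing if checking the answer is as hard as producing it. Verifiable computation \cite{GGP} asks for a check that is much cheaper, possibly after a one-time initialization. The evaluation of a fixed polynomial $f$ with $k$ coefficients is a basic instance. It has fast solutions under cryptographic assumptions \cite{BGV,FG}.

Sahraei and Avestimehr \cite{SA} showed that such assumptions can be dropped. In their algorithm, \INT, the user keeps $O(\sqrt k)$ secret symbols and spends $O(\sqrt k)$ operations per evaluation, while the server and the initialization take $O(k)$ operations. Faster users are known, but they need far more memory. The interactive algorithm of Sahraei, Maddah-Ali and Avestimehr \cite{SMA} has user complexity $k^{o(1)}$, and its table, initialization and server are all superlinear. The data structure of Kedlaya and Umans \cite{KU} has polylogarithmic query time and needs no server, but it occupies about $k^{1+\epsilon}$ symbols. In both cases the user stores more than the polynomial he wanted to outsource.

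Our main contribution is an interactive algorithm, \ORB, in which the product of the user's time and memory remains $O(k)$ while the time decreases from $\sqrt k$ to $\lambda\polylog k$, where $\lambda$ is the number of bits of security. The server and the initialization remain linear.

The difficulty lies in the size of the table. The sumcheck protocol \cite{LFKN} reduces a false claim about $f(x)$ to a false claim about a random table entry, by fixing the address of that entry piece by piece. A lie is likely to survive a step only if the step uses a code of large distance, and the rate losses of these codes multiply. We replace them by losses that add. The user holds claims on a small set of partial addresses, namely an orbit of a small affine group. A few parity checks on this orbit force the server either to lie at many of its points or to lie about a parity. In the first case the user can shrink the orbit at random without losing the lie. In the second case he has a false claim about the much shorter array of parities, which is handled recursively. The groups are chosen so that each one depends only on the latest random choice. For this reason there are few orbits, and their parities take little space.

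Our second contribution is a converse. For $k\le q$ and error $q^{-c}$, no perfectly correct algorithm whose user relies on a fixed key alone has a time--memory product $o(k)$, whatever the number of rounds.

\section{Problem Statement}\label{sec:model}
Let $f(x)=f_0+f_1x+\dots+f_{k-1}x^{k-1}$ be a polynomial over $\F_q$. We use the amortized setting of \cite{SA}, and allow several rounds per evaluation as in \cite{SMA}.

\subsubsection*{\bf The initialization phase} From $f$ and private randomness the user computes a secret key $s\in\F_q^{\mathcal S}$. The server receives $f$, and may also receive a string $\tilde f$ from a finite set, correlated with $s$. (\ORB{} does not use $\tilde f$.) The key is never modified, and from now on the user has no other access to $f$.

\subsubsection*{\bf At each query} Both parties know an input $x\in\F_q$. They exchange messages, with the user tossing fresh coins. The user then outputs a value or rejects. The honest server's messages are determined by $f$, $\tilde f$, $x$ and the messages of the current query.

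We consider the following properties.
\begin{itemize}
\item {\bf Correctness:} With the honest server, the user always outputs $f(x)$.
\item {\bf (Information-Theoretic) Soundness:} Suppose that an unbounded server answers any finite number of queries honestly, and then makes one query in which he behaves arbitrarily. He chooses all the inputs. For every $f$, the probability that the user outputs a wrong value is at most $\mathcal P$.
\item {\bf Adaptivity:} If the server instead behaves arbitrarily in $m$ queries, and learns the user's verdict after each, the probability that a wrong value is ever output is at most $m\mathcal P$.
\end{itemize}

We measure complexity on a random access machine. An operation on elements of $\F_q$ or on integers of $O(\log k)$ bits has unit cost. This includes drawing a random field element and listing the next one. We write $\mathcal C$ for the user's complexity per query. Logarithms are in base two.

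\section{Main Results}
\begin{theorem}\label{thm:main}
There is an absolute constant $\alpha$ with the following property. Let $q$ be a prime power, let $k\ge4$, and let $c,\lambda,L$ be positive integers with
\[
\lambda\log^{\alpha}k\le L\le\sqrt k .
\]
There is a correct, sound and adaptive interactive algorithm for evaluating polynomials of degree less than $k$ over $\F_q$ such that:
\begin{itemize}
\item The error probability is $\mathcal P\le\max\{q^{-c},2^{-\lambda}\}$.
\item The user's complexity is $\mathcal C=O(c^2L)$, and the key length is $\mathcal S=O(ck/L)$.
\item The initialization takes $O(ck)$ operations, and the server takes $O(ck)$ operations per query.
\item A query uses $O(cL)$ symbols of communication and $O\big((\log k/\log(L/\lambda))^3\big)$ rounds. The user sends only random coins.
\end{itemize}
\end{theorem}

\begin{rem}
Let $c$ be constant and $\lambda=\lceil c\log q\rceil$. The error $q^{-c}$ and the server complexity $O(k)$ are then those of \cite[Theorem 1]{SA}. The user's complexity drops from $O(\sqrt k)$ to $O(\log q\cdot\log^\alpha k)$ whenever the latter is smaller. This is polylogarithmic for $q\le2^{\polylog k}$. For larger fields, polylogarithmic complexity is still achieved with error $2^{-\polylog k}$. If $L/\lambda\ge k^{\epsilon}$ for a fixed $\epsilon>0$, the number of rounds is constant.
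\end{rem}

\begin{rem}
\INT{} needs a single message from the server, whereas \ORB{} needs interaction. We claim no improvement for one-message algorithms. The exponent $\alpha$ in our proof is very large and has not been optimized, so the improvement is asymptotic.
\end{rem}

Theorem \ref{thm:main} rests on a statement which involves no secrets. Fix an integer $h$. An \emph{array of order $n$} is a vector ${\bf y}$ of length $h^n$, indexed by strings of $n$ digits from $\{0,\dots,h-1\}$. A \emph{product claim} about ${\bf y}$ is an assertion
\begin{equation}\label{eq:claim}
\sum_{d_1,\dots,d_n}w_1(d_1)\cdots w_n(d_n)\,y(d_1,\dots,d_n)=v,
\end{equation}
where the value $v$ and the weight vectors $w_1,\dots,w_n$ of length $h$ are known to both parties.

\begin{theorem}\label{thm:core}
There is an absolute constant $\beta\ge1$ with the following property. Let $h\ge16$ be a power of two, let $1\le n\le h$ and $N=h^n$. For every $q$ there is an explicit linear map $\pr:\F_q^N\to\F_q^{N'}$ with $N'=O(Nh^{-2}\log h)$, and a public-coin protocol for product claims about ${\bf y}\in\F_q^N$, such that:
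\begin{itemize}
\item A true claim is always accepted if the server is honest. A false claim is accepted with probability at most $1/2$, whatever the server does.
\item There are $O(n^3)$ rounds. The communication and the user's complexity are $O(h^\beta)$.
\item The user accesses $({\bf y},\pr({\bf y}))$ only after the last round. He reads at most $h^\beta$ entries, at positions that depend only on his coins.
\item The server, the map $\pr$ and its transpose each take $O(Nh^{\beta-1})$ operations.
\end{itemize}
\end{theorem}

\begin{rem}
With $h=\Theta(\log N)$, Theorem \ref{thm:core} verifies values of a multilinear extension in polylogarithmic time, given trusted access to a systematic encoding of rate $1-o(1)$. It is a holographic interactive proof in the sense of \cite{GR}.
\end{rem}

\begin{theorem}\label{thm:lower}
Let $k\le q$ and $c>0$. Consider a correct algorithm in the model of Section \ref{sec:model} which is sound with $\mathcal P\le q^{-c}$, and in which the transcript of a query is encoded by $D$ symbols of $\F_q$. Then
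\[
\mathcal S\ge\frac{ck}{D+2c+2}.
\]
The number of rounds is unrestricted, and the user's messages may depend on his key.
\end{theorem}

\begin{rem}
For $k\le q$ we have $D=O(\mathcal C)$. Hence $\mathcal C\mathcal S=\Omega(k)$ for constant $c$, and Theorem \ref{thm:main} with $\lambda=\lceil c\log q\rceil$ is optimal up to a constant factor throughout its range of $L$. It also follows that a user who reads his entire key in each query, as in \INT, needs $\Omega(\sqrt k)$ operations.
\end{rem}

\subsection{Comparison with Prior Works}
\INT{} \cite{SA} arranges the coefficients in a square matrix and checks a matrix--vector product against secret parities, in the manner of Freivalds \cite{Fre}. Section \ref{sec:main} uses the same decomposition with a rectangular matrix, and the same secret parities. The adaptivity bound $m\mathcal P$ also has its model in \cite{SA}.

The closest work is \cite{SMA}. With error $1/2$, it achieves user complexity $k^{O(1/\log\log k)}$ in $\Theta(\log k/\log\log k)$ rounds, while the table, the initialization and the server cost $k^{1+O(1/\log\log k)}$. For any setting of its parameters, the stated table size and user complexity multiply to $k\,2^{\Omega(\sqrt{\log k})}$, and a polylogarithmic user needs a table of size $k^{1+\Omega(1)}$. At the same error and user complexity as \cite{SMA}, Theorem \ref{thm:main} gives a sublinear key, a linear server and initialization, and $O((\log\log k)^3)$ rounds.

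For any fixed $\epsilon>0$, Kedlaya and Umans \cite{KU} preprocess $f$ in $k^{1+\epsilon}\log^{1+o(1)}q$ bit operations and space, and evaluate it in $\polylog k\cdot\log^{1+o(1)}q$ bit operations, with no server and no error. Algebraic data structures for small characteristic appear in \cite{BGKM}. Thus polylogarithmic time by itself is not new. What is new is to obtain it with sublinear memory and linear initialization. Applying \cite{KU} to the secret parities of a rectangular \INT{} gives a key of about $(k/L)^{1+\epsilon}$ symbols, which is still $k^{1+\Omega(1)}$ for polylogarithmic $L$.

Streaming interactive proofs \cite{CTY} have polylogarithmic time and memory, but a query exposes their secret, so they are not reusable. Sumcheck extends to tensor codes \cite{Meir}, but the loss in rate or distance is exponential in the tensor dimension. High-rate codes are handled in \cite{RR} in the model of interactive oracle proofs, where the server is bound to long messages that the user does not read. Our user reads every message.

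We borrow several further ideas. Using syndromes to force a server to lie in many places comes from the checksums of Reingold, Rothblum and Rothblum \cite{RRR}. Encoding the parities recursively follows Spielman \cite{Spi}. Our groups are inspired by the coset complexes of Kaufman and Oppenheim \cite{KO}, and their analysis by the Fourier arguments for property (T) in \cite{Sha,EJ}. Theorem \ref{thm:lower} extends the space--annotation bound of Chakrabarti, Cormode, McGregor and Thaler \cite{CCMT} from one message to reusable interactive algorithms. Its proof combines their amplification argument with a server who learns from honest executions, an idea of Naor and Rothblum \cite{NR}.

\section{Description of \ORB{} and Proof of Theorem \ref{thm:main}}\label{sec:main}
In this section we assume Theorem \ref{thm:core}. Put $\alpha=5\beta+1$ and $c'=c+2$. Let $h$ be the largest power of two with $2\lambda h^\beta\le L$. Then
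\[
h>\tfrac12\log^5k\ge\max\{16,\log k\},\qquad \log h=\Omega(\log(L/\lambda)).
\]
Let $K=\lceil k/L\rceil$ and $n=\lceil\log_hK\rceil$. Then $1\le n\le h$, and $N=h^n<hK$.

Let $\Delta$ be the $K\times L$ matrix with entries $\Delta_{ij}=f_{iL+j}$, where indices start at zero and missing coefficients are zero. With ${\bf x}=(1,x,\dots,x^{L-1})^T$ and ${\bf y}=\Delta{\bf x}$,
\begin{equation}\label{eq:fx}
f(x)=\sum_i x^{iL}y_i .
\end{equation}
Pad ${\bf y}$ with zeros to length $N$ and write $i=\sum_\ell d_\ell h^{\ell-1}$. A claimed value of $f(x)$ is then a product claim about ${\bf y}$, with $w_\ell(d)=x^{Ldh^{\ell-1}}$.

Let $\Phi$ be the matrix of the linear map that sends ${\bf y}\in\F_q^K$ to ${\bf y}$ followed by the parities $\pr$ of its padded version. The padding itself is known and is not stored. The matrix $\Phi$ has $K+O(K\log h/h)=O(K)$ rows, and $\Phi$ and $\Phi^T$ can be applied in $O(Kh^\beta)=O(k)$ operations. The user does not know $\Phi{\bf y}$. He asks the server for the few entries that he needs and checks them with his key, as shown in Algorithm \ref{alg:main}. A subscript $I$ denotes restriction to the rows in $I$.

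\begin{algorithm}
\caption{\ORB}\label{alg:main}
\begin{algorithmic}[1]
\Statex {\bf Initialization:} Draw $\Lambda\in\F_q^{L\times c'}$ uniformly. The key consists of $\Lambda$ and $\Gamma=\Phi(\Delta\Lambda)$.
\Statex {\bf Query $x$:}
\State The server sends $\hat v$, claimed to be $f(x)$.
\State The parties run $\lambda+1$ independent copies of the protocol of Theorem \ref{thm:core} in parallel on this claim. Let $I$ be the set of positions of $\Phi{\bf y}$ that the copies need to read.
\State The server sends $\hat{\bf e}$, claimed to be $\Phi_I{\bf y}$. The user rejects unless all copies accept with these entries.
\State The user sends a uniformly random matrix $\Psi\in\F_q^{c'\times|I|}$.
\State The server sends $\hat\Theta$, claimed to be the $c'\times L$ matrix $\Theta=\Psi\Phi_I\Delta$.
\State The user outputs $\hat v$ if $\hat\Theta{\bf x}=\Psi\hat{\bf e}$ and $\hat\Theta\Lambda=\Psi\Gamma_I$. Otherwise he rejects.
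\end{algorithmic}
\end{algorithm}

Correctness follows from $\Theta{\bf x}=\Psi\Phi_I{\bf y}$ and $\Theta\Lambda=\Psi\Gamma_I$. The key has $O(c(K+L))=O(ck/L)$ symbols and is computed in $O(ck)$ operations. Since $|I|\le(\lambda+1)h^\beta\le L$, the user spends $O(L)$ operations on ${\bf x}$, the weights and lines 1--3, and $O(c^2L)$ on lines 4--6. The communication is $O(cL)$, in $O(n^3)$ rounds. The server computes ${\bf y}$ and $\Phi{\bf y}$ in $O(k)$ operations, and spends $O(\lambda Kh^\beta)=O(k)$ on line 2. He obtains $\Psi\Phi_I$ by $c'$ applications of $\Phi^T$ and multiplies it by $\Delta$, in $O(ck)$ operations. It remains to bound the error.

\subsection{Proof of Soundness for an Ideal User}
The \emph{ideal user} follows Algorithm \ref{alg:main}, but tests $\hat\Theta=\Theta$ in place of $\hat\Theta\Lambda=\Psi\Gamma_I$. He makes no use of $\Lambda$.

\begin{lemma}\label{lem:ideal}
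In any query, and conditioned on any past, the ideal user outputs a wrong value with probability at most $2^{-\lambda-1}+q^{-c'}$.
\end{lemma}
\begin{proof}
Fix $\hat v\ne f(x)$. For independent parallel copies of a public-coin protocol, the largest probability that all copies accept is the product of the largest probabilities for each copy. This follows by backward induction on the rounds, because both the maximum over the server's messages and the average over independent coins factor across the copies. So all copies accept with the true entries $\Phi_I{\bf y}$ with probability at most $2^{-\lambda-1}$.

Outside this event, acceptance requires $\hat{\bf e}\ne\Phi_I{\bf y}$ and $\Psi\hat{\bf e}=\Theta{\bf x}=\Psi\Phi_I{\bf y}$. Since $\Psi$ is drawn after $\hat{\bf e}$ is sent, this has probability at most $q^{-c'}$.
\end{proof}

\subsection{Soundness and Adaptivity of \ORB}
Consider a server who behaves arbitrarily in $m$ queries, after any number of honest ones. Run him against the ideal user, and draw $\Lambda$ independently of this run. Whenever $\hat\Theta\ne\Theta$, the event $(\hat\Theta-\Theta)\Lambda=0$ has probability at most $q^{-c'}$. So, except with probability $mq^{-c'}$, it occurs in no query with $\hat\Theta\ne\Theta$. In that case the real user, with the same coins and the matrix $\Lambda$, gives the same verdicts as the ideal one. By induction on the queries the two runs then coincide. By Lemma \ref{lem:ideal}, the probability that the real user ever outputs a wrong value is at most
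\[
m\big(2^{-\lambda-1}+2q^{-c-2}\big)\le m\max\{q^{-c},2^{-\lambda}\}.
\]
This proves adaptivity, and the case $m=1$ is soundness. The proof of Theorem \ref{thm:main} is complete.

\section{Description of the High-Rate Sumcheck and Proof of Theorem \ref{thm:core}}
We use two unrelated fields. The \emph{values} lie in $\F$, the smallest extension of $\F_q$ with at least $h^{180}$ elements. Its degree is $O(\log h)$. If $\F\ne\F_q$ then $|\F|<h^{360}$, so $\F$ can be constructed by exhaustive search. The \emph{addresses} use the field
\[
\K=\F_Q,\qquad Q=h^{12},
\]
which has characteristic two. We identify an element of $\K$ with $12$ digits, and hence a matrix in $\K^{2\times2}$ with $48$ digits. We fix distinct elements $\theta_a\in\F$ for $a\in\K$.

\subsection{The Groups}
Let $\Omega=\K[t]^{2\times2}$ and $\Omega_i=\Omega/t^i\Omega$. We write an element of $\Omega_i$ as $X_0+tX_1+\dots+t^{i-1}X_{i-1}$ and identify it with the $48i$ digits of $X_0,\dots,X_{i-1}$. The set $\Omega_0$ is a single point. Let $e_1,e_2$ be the standard basis of $\K^2$. For $a\in\K$ put
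\[
u_a=\begin{bmatrix}1\\a\end{bmatrix},\qquad
E_a=u_a\begin{bmatrix}a&1\end{bmatrix}=\begin{bmatrix}a&1\\a^2&a\end{bmatrix}.
\]
Then $E_au_a=0$, $E_a^2=0$ and $E_ae_2=u_a$. Let $\mathcal M\subset\K^{2\times2}$ be the three-dimensional space of matrices with equal diagonal entries. It contains every $E_a$. For $j\ge0$ define the $\K$-spaces
\[
P_j=\K+\K t^j,\qquad \mathcal T_{a,j}=P_j^{2\times2}+t\,u_aP_j^{1\times2},
\]
and the following sets of maps on $\Omega$:
\begin{align*}
G_{a,j}&=\{X\mapsto X+tE_aXM^T+Y:\ M\in\mathcal M,\ Y\in\mathcal T_{a,j}\},\\
H_{a,b,j}&=\{X\mapsto X+\kappa\,tE_aXE_b^T+Y:\ \kappa\in\K,\ Y\in P_j^{2\times1}u_b^T\}.
\end{align*}

For fixed $a$, write $S_M(X)=X+tE_aXM^T$. Since $E_a^2=0$, we have $S_MS_{M'}=S_{M+M'}$. Since the columns of $E_a$ are multiples of $u_a$ and $E_au_a=0$, each $S_M$ preserves $\mathcal T_{a,j}$. So $G_{a,j}$ is a group, of order at most $Q^{3+8+4}=h^{180}$. Since $u_b^TE_b^T=0$, the map $S_{\kappa E_b}$ fixes each element of $P_j^{2\times1}u_b^T$. So $H_{a,b,j}$ is a subgroup of $G_{a,j}$.

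These groups act on every $\Omega_i$, compatibly with reduction modulo powers of $t$. We write $G^*_{a,j}$ and $H^*_{a,b,j}$ for their conjugates under the transposition $X\mapsto X^T$. By symmetry, the three lemmas below also hold with starred and unstarred groups exchanged.

The first lemma lets the user forget the label $a$ once he has chosen $b$.

\begin{lemma}\label{lem:nest}
Let $a,b\in\K$.
\begin{enumerate}
\item For $j\ge1$, we have $H_{a,b,j}\subseteq G^*_{b,j-1}$.
\item For $i\ge1$, the preimage in $\Omega_{i+1}$ of an orbit of $H_{a,b,0}$ in $\Omega_i$ lies in a single orbit of $G^*_{b,i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The group $G^*_{b,j'}$ consists of the maps $X\mapsto X+tMXE_b^T+Y$ with $M\in\mathcal M$ and $Y\in P_{j'}^{2\times2}+tP_{j'}^{2\times1}u_b^T$. Taking $M=\kappa E_a$, we see that it contains $H_{a,b,j}$ whenever $P_j\subseteq P_{j'}+tP_{j'}$. This holds for $j'=j-1$, which gives the first part. It also holds for $j=0$ and $j'=i$. In addition, $G^*_{b,i}$ contains the translations by $t^i\K^{2\times2}$, which act transitively on each fiber of $\Omega_{i+1}\to\Omega_i$. This gives the second part.
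\end{proof}

For real functions on a finite set $O$, let $\langle\phi,\psi\rangle$ be the average of $\phi\psi$ over $O$, and let $\|\phi\|^2=\langle\phi,\phi\rangle$. The next lemma is proved in Appendix A.

\begin{lemma}\label{lem:mix}
Let $O$ be an orbit of $G_{a,j}$ in $\Omega_i$. Let $\Pi_b$ be the operator that averages a function on $O$ over each orbit of $H_{a,b,j}$. If $\phi:O\to\mathbb R$ has mean zero and $b$ is uniform in $\K$, then
\[
\E_b\|\Pi_b\phi\|^2\le\frac5Q\|\phi\|^2 .
\]
\end{lemma}

It implies that a lie told at many points of an orbit survives the passage to a random suborbit.

\begin{lemma}\label{lem:survive}
Let $O$ be as in Lemma \ref{lem:mix}. For $X\in O$ let $\delta_X\in\F[T]$ have degree less than $h^8$, and suppose that $\delta_X\ne0$ for more than $h^{-8}|O|$ points $X$. Choose $b\in\K$ uniformly, and let $B$ be the $H_{a,b,j}$-orbit of an independent uniform point of $O$. Then
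\[
\mathbb P\big(\delta_X(\theta_b)=0\text{ for all }X\in B\big)\le7h^{-4}.
\]
\end{lemma}
\begin{proof}
Call this probability $p$. Let $A=\{X:\delta_X\ne0\}$, $\rho=|A|/|O|$ and $\phi={\bf 1}_A-\rho$. Then $\|\phi\|^2\le\rho$ and $\rho Q>h^4$. Let $Z_b$ be the union of the $H_{a,b,j}$-orbits in $O$ on which $\delta_X(\theta_b)$ vanishes identically, so that $p=\E_b\|{\bf 1}_{Z_b}\|^2$.

A point $X\in A$ lies in $Z_b$ only if $\theta_b$ is a root of $\delta_X$. Hence $\E_b\langle{\bf 1}_A,{\bf 1}_{Z_b}\rangle\le\rho h^8/Q=\rho h^{-4}$. Since $\Pi_b$ is self-adjoint and fixes ${\bf 1}_{Z_b}$, the Cauchy--Schwarz inequality and Lemma \ref{lem:mix} give
\[
\rho p=\E_b\langle{\bf 1}_A,{\bf 1}_{Z_b}\rangle-\E_b\langle\Pi_b\phi,{\bf 1}_{Z_b}\rangle\le\rho h^{-4}+\sqrt{5\rho p/Q}.
\]
Therefore $p\le h^{-4}+\sqrt{5ph^{-4}}\le h^{-4}+p/2+5h^{-4}/2$, which is the stated bound.
\end{proof}

\subsection{The Parities}
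Let ${\bf y}$ be an array over $\F$ of order $n$, where $56\le n\le h$. We define an array ${\bf z}$ of order $n-2$.

Put $\nu=\lfloor(n-8)/48\rfloor\ge1$. For each \emph{level} $i\in\{0,\dots,\nu\}$, split an address of ${\bf y}$ as $(d,X,\sigma)$. Here $d\in\{0,\dots,h^8-1\}$ is given by the first $8$ digits, $X\in\Omega_i$ by the next $48i$ digits, and $\sigma$ is the string of the remaining digits. Set
\[
y_{X,\sigma}(T)=\sum_dy(d,X,\sigma)\,T^d\in\F[T].
\]

The protocol has one \emph{step} for each pair $(i,j)$ with $0\le j<i\le\nu$, in the order
\[
(1,0),\ (2,1),(2,0),\ (3,2),(3,1),(3,0),\ \dots,\ (\nu,0).
\]
Number the steps $r=1,\dots,R$. Then $R=\nu(\nu+1)/2<h^2$. If step $r$ is $(i,j)$, put $G^{(r)}_a=G_{a,j}$ and $H^{(r)}_{a,b}=H_{a,b,j}$ for odd $r$, and use the starred groups for even $r$. In step $r$ these groups act on $\Omega_i$.

Let $O\subseteq\Omega_i$ be an orbit of $G^{(r)}_a$. As $|O|\le h^{180}$, we can assign to its points, in lexicographic order, the first $|O|$ elements of a fixed list of distinct elements of $\F$. Call them $\eta_X$ for $X\in O$. For $0\le\ell<h^{-8}|O|$ and every $\sigma$ of level $i$, define
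\begin{equation}\label{eq:z}
z(r,a,O,\ell,\sigma)=\sum_{X\in O}\eta_X^{\ell}\,y_{X,\sigma}(\theta_a),
\end{equation}
with the convention $0^0=1$.

These values are given addresses as follows. The orbit $O$ is invariant under translation by $\K^{2\times2}$, so exactly $h^{-8}|O|$ of its points begin with $8$ zero digits. Number these points lexicographically from zero, and encode the pair $(O,\ell)$ by the remaining $48i-8$ digits of point number $\ell$. Encode $r$ by $2$ digits and $a$ by $12$ digits. Then $(r,a,O,\ell,\sigma)$ is encoded injectively by
\[
2+12+(48i-8)+(n-8-48i)=n-2
\]
digits. Unused addresses hold zero. This defines ${\bf z}$ as a linear function of ${\bf y}$.

For the array in Theorem \ref{thm:core}, apply the map ${\bf y}\mapsto{\bf z}$ repeatedly, until the order is below $56$. Let $\pr({\bf y})$ be the concatenation of the new arrays, with each entry written in a basis of $\F$ over $\F_q$. It is empty if $n<56$. The map $\pr$ is $\F_q$-linear, and its output has length $O(\log h)\cdot N(h^{-2}+h^{-4}+\cdots)=O(Nh^{-2}\log h)$.

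\subsection{The Protocol}
Consider a product claim \eqref{eq:claim} about an array ${\bf y}$ over $\F$. If its order is below $56$, the user reads the array and checks the claim directly. Otherwise he reduces it to a single product claim about ${\bf z}$, as we now describe, and continues with that claim.

For a part of an address, such as $d$ or $\sigma$, let $w(d)$ or $w(\sigma)$ denote the product of the weights of its digits. Let $\omega_i(Y)$ be the product of the weights of the $48$ digits of the block $X_i$ when $X_i=Y$. For $X\in\Omega_i$ define the partial sum
\[
g_{i,X}=\sum_\sigma w(\sigma)\,y_{X,\sigma}\in\F[T],
\]
which has degree less than $h^8$. The left side of \eqref{eq:claim} equals $\sum_dw(d)\,[T^d]g_{0,0}$, where $[T^d]$ extracts a coefficient. For $X\in\Omega_{i-1}$,
\begin{equation}\label{eq:rec}
g_{i-1,X}=\sum_{Y\in\K^{2\times2}}\omega_{i-1}(Y)\,g_{i,X+t^{i-1}Y}.
\end{equation}
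Multiplying \eqref{eq:z} by $w(\sigma)$ and summing over $\sigma$ gives
\begin{equation}\label{eq:syn}
\sum_\sigma w(\sigma)\,z(r,a,O,\ell,\sigma)=\sum_{X\in O}\eta_X^\ell\,g_{i,X}(\theta_a).
\end{equation}
A claimed value for the left side of \eqref{eq:syn} is a product claim about ${\bf z}$. Its weights are unit vectors on the digits that encode $(r,a,O,\ell)$, and the original weights on the digits of $\sigma$.

The first part of the reduction is Algorithm \ref{alg:walk}. Between steps, the user holds a label $a$, a set $B$, and claimed partial sums $\hat g_X$ for $X\in B$. Each polynomial is sent as a list of $h^8$ coefficients, and the user rejects if any check fails.

\begin{algorithm}
\caption{From a claim about ${\bf y}$ to a list of claims about ${\bf z}$}\label{alg:walk}
\begin{algorithmic}[1]
\State The server sends $\hat g_0$, claimed to be $g_{0,0}$. The user checks that $\sum_dw(d)[T^d]\hat g_0=v$.
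\State The user sends a uniform $a\in\K$, and sets $B=\Omega_0$.
\For{$r=1,\dots,R$, where step $r$ is $(i,j)$}
\State Let $O\subseteq\Omega_i$ be the orbit of $G^{(r)}_a$ that contains the preimage of $B$ if $j=i-1$, or $B$ itself if $j<i-1$.
\State For each $X\in O$ the server sends $\hat g'_X$, claimed to be $g_{i,X}$.
\State For each $X\in B$ the user checks $\hat g_X=\sum_Y\omega_{i-1}(Y)\hat g'_{X+t^{i-1}Y}$ if $j=i-1$, or $\hat g_X=\hat g'_X$ if $j<i-1$.
\State For each $0\le\ell<h^{-8}|O|$ the user records the claim that the left side of \eqref{eq:syn} equals $\sum_{X\in O}\eta_X^\ell\hat g'_X(\theta_a)$.
\State The user sends a uniform $b\in\K$ and an independent uniform point $X^\circ\in O$.
\State Replace $B$ by the $H^{(r)}_{a,b}$-orbit of $X^\circ$. Set $\hat g_X=\hat g'_X$ for $X\in B$, and replace $a$ by $b$.
\EndFor
\State For each $X\in B$ the user computes $g_{\nu,X}$ from ${\bf y}$ and checks that it equals $\hat g_X$.
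\end{algorithmic}
\end{algorithm}

The orbit in line 4 exists. For $r=1$ it is all of $\Omega_1$, because the group contains the translations by $\K^{2\times2}$. For $r>1$ it is provided by Lemma \ref{lem:nest}, since consecutive steps alternate between starred and unstarred groups. At level $\nu$ the string $\sigma$ has at most $47$ digits, so line 11 reads at most $h^{180+8+47}$ entries. Their positions depend only on the user's coins. No later message depends on line 11, so we postpone it to the end of the whole protocol.

The second part of the reduction merges the recorded claims into one, by the standard sumcheck with shared challenges \cite{LFKN}. The parties treat the $n-2$ digit positions of ${\bf z}$ in turn. For each claim, the server sends the $h$ values $v_0,\dots,v_{h-1}$ that its left side takes when the weight vector $w$ at the current position is replaced by each of the unit vectors. The user checks that $\sum_dw(d)v_d$ equals the claimed value. He then sends one uniform $\gamma\in\F$ for all the claims. In each claim he replaces $w$ by $(1,\gamma,\dots,\gamma^{h-1})$ and the claimed value by $\sum_dv_d\gamma^d$. After the last position, all claims have the same weights. The user checks that they have the same value, and keeps this one claim.

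With a true claim and an honest server, every check passes by \eqref{eq:rec}, and every recorded claim is true by \eqref{eq:syn}. The merged claim is then true as well. This proves correctness.

\subsection{Proof of Soundness}
\begin{lemma}\label{lem:reduce}
Suppose that the claim about ${\bf y}$ is false. For any server, the probability that all the checks of the reduction pass (including line 11) and the resulting claim about ${\bf z}$ is true is at most $8h^{-2}$.
\end{lemma}
\begin{proof}
Call the user's state \emph{faulty} if $\hat g_X(\theta_a)\ne g_{i,X}(\theta_a)$ for some $X\in B$, where $a$ is the current label and $i$ is the level of $B$. If line 1 passes, then $\hat g_0\ne g_{0,0}$. So the state after line 2 is faulty, except with probability at most $h^8/Q=h^{-4}$.

Now suppose that the state before step $r$ is faulty, that line 6 passes, and that all the claims recorded in line 7 of this step are true. These conditions are decided before line 8. Put $\delta_X=\hat g'_X-g_{i,X}$ for $X\in O$. The true partial sums satisfy the linear relations checked in line 6. Since the previous state is faulty, the vector $(\delta_X(\theta_a))_{X\in O}$ is therefore nonzero. Since the recorded claims are true, \eqref{eq:syn} gives
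\[
\sum_{X\in O}\eta_X^\ell\,\delta_X(\theta_a)=0\qquad\text{for }0\le\ell<h^{-8}|O|.
\]
Any $h^{-8}|O|$ columns of this Vandermonde system are linearly independent. Hence $\delta_X\ne0$ for more than $h^{-8}|O|$ points $X$. By Lemma \ref{lem:survive}, the state after step $r$ is faulty, except with conditional probability at most $7h^{-4}$.

A faulty final state fails line 11. So, except with probability $(7R+1)h^{-4}\le7h^{-2}$, either some check fails or some recorded claim is false.

Finally, fix a false recorded claim and follow it through the merging. If it is false before a position and the check passes, then the values $v_d$ sent for it are not all correct. It then becomes true only if $\gamma$ is a root of a nonzero polynomial of degree less than $h$. Over all positions this has probability at most $nh/|\F|\le h^{-2}$.
\end{proof}

There are at most $n\le h$ reductions, and the last claim is checked directly. By Lemma \ref{lem:reduce}, a false claim is accepted with probability at most $8/h\le1/2$.

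\subsection{Complexity}
A reduction has $O(R+n)=O(n^2)$ rounds, so there are $O(n^3)$ rounds in total. Arithmetic in $\K$, in $\F$ and in $\Omega_i$ costs $h^{O(1)}$ operations. An orbit is listed by applying at most $h^{180}$ group elements to one point. A reduction records at most $h^{174}$ claims. Thus the communication, the user's complexity and the number of entries read are all $h^{O(1)}$.

Each row of the map ${\bf y}\mapsto{\bf z}$ has at most $h^{188}$ nonzero entries, which can be listed from the address of the row in $h^{O(1)}$ operations. So $\pr$ and its transpose take $Nh^{O(1)}$ operations. The server sends $h^{O(1)}$ symbols, each of which is a weighted sum of at most $N$ entries, so he also takes $Nh^{O(1)}$ operations. All these exponents are absolute constants, and Theorem \ref{thm:core} follows for a sufficiently large $\beta$.

\section{Optimality of the Tradeoff and Proof of Theorem \ref{thm:lower}}
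For a key $s$, an input $x$, a transcript $\tau$ and a value $v$, let $p(s,x,\tau,v)$ be the probability that the user, when fed the server's messages in $\tau$, sends the user's messages in $\tau$ and outputs $v$. This function does not depend on $f$. Against a deterministic strategy of the server, the user outputs $v$ with probability $\sum_\tau p(s,x,\tau,v)$, where $\tau$ ranges over the transcripts consistent with that strategy.

Fix $f$. Define the \emph{type} of an outcome $(s,\tilde f)$ of the initialization to consist of $\tilde f$ and, for every $x$, the distribution of the honest transcript at $x$ under the key $s$. There are finitely many types. For a type $\mu$ of positive probability, let $\epsilon(\mu)$ be the largest probability of a wrong output, over all inputs and deterministic strategies, when the key is drawn conditionally on $\mu$.

By answering each input honestly many times, the server identifies the type with probability tending to one. He can then use the best input and strategy for that type. Soundness therefore implies $\E\,\epsilon(\mu)\le q^{-c}$. Fix a type $\mu$ with $\epsilon(\mu)\le q^{-c}$. From now on, keys are drawn conditionally on $\mu$.

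Let $J=\lfloor(D+2)/c\rfloor+2$, and draw independent keys $s_1,\dots,s_J$. Call a number \emph{rare} for $(x,\tau,v)$ if $p(s,x,\tau,v)$ equals it with probability at most $q^{-c}$ over $s$. For one triple $(x,\tau,v)$, the probability that all $J$ keys give the same rare number is at most $q^{-c(J-1)}<q^{-D-2}$. There are at most $q^{D+2}$ triples. So we can fix $s_1,\dots,s_J$ for which this happens at no triple.

Say that these keys \emph{support} $v$ at $x$ if some deterministic strategy has the following two properties. For each transcript $\tau$ consistent with it, $p(s_j,x,\tau,v)$ is the same for all $j$; and these common values sum to one over $\tau$. The keys support $f(x)$, by correctness and because they have the same type. Conversely, suppose that they support $v$. None of the common values is rare, so the supporting strategy makes a user with a random key output $v$ with probability
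\[
\sum_\tau\E_s\,p(s,x,\tau,v)>q^{-c}\sum_\tau p(s_1,x,\tau,v)=q^{-c}.
\]
As $\epsilon(\mu)\le q^{-c}$, this forces $v=f(x)$.

The definition of support does not refer to $f$. Hence the tuple $(s_1,\dots,s_J)$ determines $f(x)$ for every $x$, and it determines $f$ because $k\le q$. Every $f$ has such a tuple, so $q^{J\mathcal S}\ge q^k$. Since $J\le(D+2c+2)/c$, Theorem \ref{thm:lower} follows.

\section{Generalization to Multivariate Polynomials}
Let $f(x_1,\dots,x_u)$ have degree less than $d$ in each variable, where $d$ is a power of two, and put $k=d^u$. Theorem \ref{thm:main} holds for such polynomials, with the same bounds, whenever $L$ is a power of two.

To see this, number the monomials by concatenating the binary expansions of their exponents. Let $\mathfrak m_j$ be the value of monomial number $j$ at the input. If $j$ has binary digits $j_\ell$, then $\mathfrak m_j=\prod_\ell\xi_\ell^{j_\ell}$, where each $\xi_\ell$ has the form $x_i^{2^r}$. In particular, $\mathfrak m_{iL+j}=\mathfrak m_{iL}\mathfrak m_j$ for $j<L$. In Section \ref{sec:main}, replace ${\bf x}$ by $(\mathfrak m_0,\dots,\mathfrak m_{L-1})^T$, and replace $x^{iL}$ in \eqref{eq:fx} by $\mathfrak m_{iL}$. These weights factor over the binary digits of $i$, and therefore over its digits in base $h$. So a claimed value of $f$ is again a product claim about $\Delta{\bf x}$, and the rest of the proof is unchanged.

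\section*{Appendix A: Proof of Lemma \ref{lem:mix}}
Write $P=P_j$ and $\mathcal T=\mathcal T_{a,j}$. The group $G_{a,j}$ acts by isometries on the real functions on $O$. We do not need the action to be faithful. For a subgroup $W$, the averaging operator $\Pi_W$ is the orthogonal projection onto the $W$-invariant functions. So $\|\Pi_b\psi\|\le\|\Pi_W\psi\|$ for every subgroup $W$ of $H_{a,b,j}$. We use two such subgroups: the group $U_b$ of translations by $P^{2\times1}u_b^T$, and the group $V_b=\{S_{\kappa E_b}:\kappa\in\K\}$.

Let $\chi(\kappa)=(-1)^{\mathrm{Tr}(\kappa)}$, where $\mathrm{Tr}$ is the trace from $\K$ to $\F_2$. The characters of a finite-dimensional $\K$-space are the functions $\chi\circ\xi$, where $\xi$ is a $\K$-linear functional. Such a character is trivial on a $\K$-subspace exactly when $\xi$ vanishes on it. Applying this to $\mathcal T$, we obtain an orthogonal decomposition
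\[
\phi=\sum_\xi\phi_\xi,\qquad \phi_\xi(X+Y)=\chi(\xi(Y))\,\phi_\xi(X)\quad\text{for }Y\in\mathcal T.
\]
We say that $\phi_\xi$ has \emph{frequency} $\xi$. Since $S_M$ is linear and preserves $\mathcal T$, the function $\phi_\xi\circ S_M$ has frequency $\xi\circ S_M$. We divide the frequencies into three classes, and write $\phi=\psi_0+\psi_1+\psi_2$ accordingly.

\emph{Class 0: $\xi=0$.} The group $\{S_M\}\cong(\mathcal M,+)$ acts on the functions of frequency zero. So $\psi_0$ splits orthogonally into components indexed by the functionals $\zeta$ on $\mathcal M$. The component with $\zeta=0$ is the projection of $\phi$ onto the $G_{a,j}$-invariant functions. These are the constants, so this component is zero. For $\zeta\ne0$,
\[
\zeta(E_b)=\zeta(e_1e_2^T)+b\,\zeta(e_1e_1^T+e_2e_2^T)+b^2\zeta(e_2e_1^T)
\]
is a nonzero polynomial in $b$ of degree at most two. Thus $\Pi_{V_b}$ annihilates the component for all but at most two values of $b$, and fixes it otherwise. Hence
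\[
\E_b\|\Pi_b\psi_0\|^2\le\frac2Q\|\psi_0\|^2.
\]

\emph{Class 1: $\xi$ does not vanish on $P^{2\times2}$.} There is ${\bf p}\in P^{2\times1}$ for which $\xi({\bf p}e_1^T)$ and $\xi({\bf p}e_2^T)$ are not both zero. Then $\xi({\bf p}u_b^T)=\xi({\bf p}e_1^T)+b\,\xi({\bf p}e_2^T)$ vanishes for at most one $b$. Thus $\Pi_{U_b}$ annihilates $\phi_\xi$ for all but at most one $b$, and fixes it otherwise. Hence
\[
\E_b\|\Pi_b\psi_1\|^2\le\frac1Q\|\psi_1\|^2.
\]

\emph{Class 2: $\xi\ne0$ vanishes on $P^{2\times2}$.} Such a $\xi$ does not vanish on $t\,u_aP^{1\times2}$. So we can fix $p\in P$, depending on $\xi$, for which $\xi(tp\,u_ae_1^T)$ and $\xi(tp\,u_ae_2^T)$ are not both zero. Call $b$ \emph{exceptional} for $\xi$ if $\xi(tp\,u_au_b^T)=0$. Each $\xi$ has at most one exceptional $b$. Let $\psi_{2,b}$ be the sum of the components $\phi_\xi$ of class 2 for which $b$ is exceptional. Then $\E_b\|\psi_{2,b}\|^2\le\|\psi_2\|^2/Q$.

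Let $S=S_{\kappa E_b}$ with $\kappa\ne0$. If $b$ is not exceptional for $\xi$, then
\[
(\xi\circ S)(p\,e_2e_2^T)=\xi(p\,e_2e_2^T)+\kappa\,\xi(tp\,u_au_b^T)=\kappa\,\xi(tp\,u_au_b^T)\ne0,
\]
so $\xi\circ S$ is in class 1. Therefore $(\psi_2-\psi_{2,b})\circ S$ is orthogonal to every function whose frequencies are in class 2. Since $S$ is an involution, composition with $S$ is self-adjoint. It follows that
\[
\langle\psi_2,\psi_2\circ S\rangle=\langle\psi_2,\psi_{2,b}\circ S\rangle=\langle\psi_2\circ S,\psi_{2,b}\rangle=\langle\psi_{2,b}\circ S,\psi_{2,b}\rangle\le\|\psi_{2,b}\|^2.
\]
Averaging over all $\kappa\in\K$, including $\kappa=0$, gives
\[
\|\Pi_{V_b}\psi_2\|^2=\E_\kappa\langle\psi_2,\psi_2\circ S_{\kappa E_b}\rangle\le\frac1Q\|\psi_2\|^2+\|\psi_{2,b}\|^2.
\]
Hence $\E_b\|\Pi_b\psi_2\|^2\le\frac2Q\|\psi_2\|^2$.

Finally, the functions $\psi_0,\psi_1,\psi_2$ are orthogonal. The triangle inequality and the Cauchy--Schwarz inequality give
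\[
\big(\E_b\|\Pi_b\phi\|^2\big)^{1/2}\le\frac{\sqrt2\,\|\psi_0\|+\|\psi_1\|+\sqrt2\,\|\psi_2\|}{\sqrt Q}\le\sqrt{\frac5Q}\,\|\phi\|,
\]
which proves the lemma.
\end{document}
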